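# Selectivity Limits for Synaptic DMC: Glial Uptake versus Uniform Degradation in the Linear Synapse with Non-Uniform Receptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusive molecular communication (DMC) channel must be cleared between transmissions, and clearance also removes useful signal. Lotter, Ahmadzadeh, and Schober suggested that glial uptake may be more selective in this respect than enzymatic degradation. In this paper, we determine how far this advantage can be pushed in their linear cuboid synapse when the receptor density may be chosen freely. We consider central release into a square cleft without reflecting obstacles, whose side length is $R$ times its width. Selectivity is measured by the product of the area and the decay rate of the channel impulse response (CIR), and we derive an exact formula for its supremum over receptor densities. With reflective side walls, uniform degradation, and presynaptic reuptake, the best value is $\frac14\ln\ln R+O(1)$. With perfectly absorbing side walls, it is $\frac14\ln R+\frac14\ln\ln R+O(1)$. In this case, an explicit, strongly binding receptor profile yields a CIR that approaches a rectangular pulse of full height as $R\to\infty$. No arrangement of uptake sites or enzymes that is constant across the cleft width improves on the absorbing walls by more than an additive constant. We also determine the least possible distortion from the rectangular pulse up to constant factors. The gains are logarithmic and concern thin clefts.

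## I. Introduction

Neurons communicate by releasing neurotransmitters that diffuse across the synaptic cleft and bind reversibly to receptors. This makes the synapse a natural template for synthetic diffusive molecular communication (DMC) systems. In both settings, molecules left over from one transmission cause inter-symbol interference (ISI) in the next. Enzymatic degradation shortens the channel impulse response (CIR), but it weakens the desired signal as well [2]. This has motivated the study of localized enzyme deployment [3].

Lotter, Ahmadzadeh, and Schober [1] derived the CIR of a cuboid synapse with presynaptic reuptake, glial uptake, and uniformly distributed receptors. They bounded its decay rate in terms of the cleft width and the reaction rates [1, Props. 2 and 4]. From numerical examples, they also suggested that glial uptake can suppress the tail of the CIR while keeping its peak. Oncu et al. [4] added degradation and approximated the decay rate of a cylindrical cleft with homogeneous boundaries. Neither work determines the fastest decay that is compatible with a given amount of signal.

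In this work, we address this question for arbitrary receptor densities. Let $A$ be the area under the CIR of one molecule and $\lambda$ its decay rate. We call $\lambda A$ the *selectivity*. It equals $1$ for the pulse $e^{-\lambda t}$, and it is large if the signal lasts for many decay times before it falls off. For central release into a square cleft with aspect ratio $R$, and under the assumptions of Section II, we prove the following.

1. For each clearance mechanism, the supremum of $\lambda A$ over receptor densities equals an explicit energy $J$. The distortion of the CIR from a rectangular pulse is at least $1/(2J)$.
2. For uniform degradation and presynaptic reuptake with reflective side walls, the largest value of $J$ is $\frac14\ln\ln R+O(1)$.
3. Over all uptake profiles that are constant across the cleft width, the largest value of $J$ is $\frac14\ln(R\ln R)+O(1)$. Perfectly absorbing side walls attain it.

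With uniform receptors and the wall conditions of [1], the selectivity is bounded by an absolute constant (Remark 2). Thus, the unbounded advantage of the glial wall arises only in combination with a graded receptor density.

The closest mathematical results concern the product of the principal eigenvalue and the mean lifetime of a diffusing particle. For semigroups dominated by the free heat semigroup, this product is at most $2.43$ in three dimensions, as shown by Vogt [5] following van den Berg and Carroll [6]. Reversible binding removes this domination. Our receptor profiles are built from known Hardy weights, namely those generated by the square root of a Green's function [7], [8]. The distortion bound follows the Cauchy–Schwarz pattern of thermodynamic uncertainty relations [9]. The bound for general uptake adapts the logarithmic gradient estimate that Carleson [10] and Jones and Wolff [11] used for planar harmonic measure. To the best of our knowledge, the two growth laws and the optimality of the absorbing wall are new.

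Section II specifies the model, and Section III derives the trade-off between area and decay rate. Section IV states the upper bounds, which are proved in the Appendix. Section V constructs receptor profiles that attain them, and Section VI concludes.

## II. System Model

### A. Geometry and Assumptions

We choose units in which the cleft width and the diffusion coefficient equal $1$. The cleft is $\Omega=[0,1]\times Q$ with $Q=[0,R]^2$ and $R\ge3$, and its points are written $(x,r)$. The presynaptic and postsynaptic membranes lie at $x=0$ and $x=1$. One molecule is released at $t=0$ at $(0,r_0)$, where $r_0$ is the center of $Q$. We assume the following.

- **A1)** All rates are constant in time, and molecules do not compete for receptors or transporters.
- **A2)** The postsynaptic membrane has unbinding rate $\kappa_d>0$ and binding coefficient $\kappa_a(r)=\kappa_dK(r)$. The *receptor profile* $K\ge0$ is bounded, measurable, and not almost everywhere zero.
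- **A3)** Clearance acts only on unbound molecules. Apart from presynaptic reuptake with constant coefficient $\kappa_r\ge0$, it does not depend on $x$. There are no reflecting obstacles inside the cleft.

Throughout, $C$ denotes a positive absolute constant whose value may change between occurrences, and $\ln_+=\max(\ln,0)$. Unless another value of $x$ is indicated, functions on $\Omega$ are evaluated at $x=1$ in integrals over $Q$.

### B. Molecule Uptake and Degradation

Lateral diffusion and clearance are described by the operator $B$ on $L^2(Q)$ with quadratic form

$$\mathcal E_\mu(\varphi)=\int_Q|\nabla\varphi|^2\,dr+\int_Q\varphi^2\,d\mu. \tag{1}$$

The *uptake profile* $\mu$ is a nonnegative measure that gives each disk of radius $\rho$ mass at most $c_\mu\rho$, for some finite $c_\mu$. None of our bounds depends on $c_\mu$.

Uniform degradation corresponds to $d\mu=\kappa_e\,dr$. The partially absorbing glial walls of [1] correspond to multiples of arc length on the sides of $Q$. Enzyme fields and absorbing glial processes of any shape and finite strength are also included. A side wall may instead be perfectly absorbing, in which case $\varphi$ must vanish on it.

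The three-dimensional form is

$$\mathcal E(\varphi)=\int_\Omega(\partial_x\varphi)^2+\int_0^1\mathcal E_\mu(\varphi(x,\cdot))\,dx+\kappa_r\int_Q\varphi(0,r)^2dr=\int_\Omega|\nabla\varphi|^2+\int\varphi^2\,dm, \tag{2}$$

where the measure $m$ collects the loss terms. We assume that some clearance is present. The lowest eigenvalue $\lambda_0$ of $\mathcal E$, which is the decay rate without receptors, is then positive.

### C. Postsynaptic Neuron

Let $c$ be the concentration of free molecules, and write the surface density of bound molecules as $K\beta$. The binding condition of [1] becomes

$$-\partial_xc=K\,\partial_t\beta=\kappa_dK(c-\beta)\qquad\text{at }x=1. \tag{3}$$

Hence $(c,\beta)$ evolves under $e^{-tH}$, where $H$ is the self-adjoint operator on $L^2(\Omega)\oplus L^2(K\,dr)$ with form

$$\mathcal E(\varphi)+\kappa_d\int_QK(\varphi-\beta)^2. \tag{4}$$

### D. Channel Impulse Response and Figures of Merit

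The CIR $h(t)=\int_QK\beta\in[0,1]$ is the probability that the molecule is bound at time $t$. Let $\lambda$ be the bottom of the spectrum of $H$. Testing (4) with $(\varepsilon\varphi,\varphi(1,\cdot))$ for small $\varepsilon>0$ gives $\lambda<\kappa_d$. Since the trace map is compact, $\kappa_d$ is the only possible point of essential spectrum. Thus $\lambda$ is an isolated eigenvalue with a positive eigenfunction, and $h(t)$ is asymptotically proportional to $e^{-\lambda t}$. In the setting of [1], it is the rate $\lambda_1^{1,1}$.

We define the *area* and the *distortion* of the CIR as

$$A=\int_0^\infty h\,dt,\qquad \Theta=\frac{2}{A^2}\int_0^\infty t\,h\,dt-1. \tag{5}$$

Because $0\le h\le1$, we have

$$\Theta=\frac2{A^2}\int_0^\infty|t-A|\,\big|h(t)-\mathbb 1_{[0,A]}(t)\big|\,dt. \tag{6}$$

So $\Theta=0$ exactly for the rectangular pulse of full height, whereas $\Theta=1$ for $e^{-\lambda t}$. Unlike $\lambda$, the distortion measures the tail without passing to $t\to\infty$.

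## III. Trade-off between Signal Area and Decay Rate

### A. Moments of the CIR

Let $u$ be the time-integrated concentration in the absence of receptors, and let $g=u(1,\cdot)$. The *extension* of a function $\psi$ on $Q$ is the minimizer of $\mathcal E(\varphi)$ subject to $\varphi(1,\cdot)=\psi$. We write the minimum as $\langle\psi,\Lambda\psi\rangle$, which defines the Dirichlet-to-Neumann operator $\Lambda$. The extension map and the operators $n(n+\Lambda)^{-1}$, $n>0$, are sub-Markovian by the maximum principle.

Put $p_t=e^{-tB}\delta_{r_0}$. Separation of variables gives $g=\int_0^\infty q(t)p_t\,dt$ and $\Lambda=\Lambda(B)$, where the Laplace transform of $q$ and the function $\Lambda(s)$ are

$$\hat q(s)=\frac1{\sqrt s\sinh\sqrt s+\kappa_r\cosh\sqrt s},\qquad
\Lambda(s)=\frac{\sqrt s\sinh\sqrt s+\kappa_r\cosh\sqrt s}{\cosh\sqrt s+\kappa_r\sinh(\sqrt s)/\sqrt s}. \tag{7}$$

The function $g$ is bounded, and it is positive in the interior of $Q$. Moreover, $\nu=\Lambda g$ is the density of the first point of contact with the postsynaptic membrane. Hence $\nu\ge0$ and $\int_Q\nu\le1$.

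The entire function $1/\hat q$ has order $1/2$. Its zeros $-\alpha_n^2$ are simple, with $\alpha_n\tan\alpha_n=\kappa_r$ and $(n-1)\pi\le\alpha_n<(n-\frac12)\pi$. Hadamard's factorization therefore gives $e^{\alpha_1^2t}q(t)=q_\infty\Pr(\tau\le t)$, where $\tau$ is a sum of independent exponential variables with rates $\alpha_n^2-\alpha_1^2$, $n\ge2$. The eigenfunction expansion of $q$ shows that $q_\infty=\cos\alpha_1/\int_0^1\xi^2$, where $\xi(x)=\cos(\alpha_1(1-x))$. Consequently,

$$g=q_\infty\,\mathbb E\big[e^{-\tau(B+\alpha_1^2)}f\big]\le q_\infty f,\qquad f:=(B+\alpha_1^2)^{-1}\delta_{r_0}. \tag{8}$$

For $\kappa_r=0$, we have $\alpha_1=0$, $q_\infty=1$, and $\mathbb E\tau=1/6$.

Finally, let $w$ be the extension of $\Lambda^{-1}K$. It is bounded and nonnegative, and $\mathcal E(w,\varphi)=\int_QK\varphi$ for all $\varphi$. From (4), $H(u,g)=(\delta_{(0,r_0)},0)$ and $H(w,w+1/\kappa_d)=(0,1)$. By self-adjointness,

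$$A=\int_QKg=\int_Q\nu w,\qquad \int_0^\infty t\,h\,dt=\int_\Omega uw+\int_QKgw+\frac A{\kappa_d}. \tag{9}$$

### B. Optimal Selectivity

Define

$$J=\langle\sqrt g,\Lambda\sqrt g\rangle. \tag{10}$$

This quantity depends on the clearance mechanism but not on the receptors. We allow $J=\infty$ for now; Proposition 3 shows that $J$ is finite.

**Proposition 1.** *Fix the clearance mechanism and $\kappa_d$. Every receptor profile satisfies*

$$\frac1\lambda\ge\frac1{\kappa_d}+\frac AJ,\qquad\Theta\ge\frac1{2J}. \tag{11}$$

*Conversely, for every $A>0$ and $0<J'<J$, there is a receptor profile with area $A$ and $1/\lambda\le1/\kappa_d+A/J'+1/\lambda_0$.*

*Proof:* The form (4) is at least $\lambda\int_QK\beta^2$. Choosing $\beta=\kappa_d\varphi(1,\cdot)/(\kappa_d-\lambda)$ gives

$$\int_QK\varphi^2\le\Big(\frac1\lambda-\frac1{\kappa_d}\Big)\mathcal E(\varphi)\quad\text{for all }\varphi. \tag{12}$$

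To prove (11), we may assume $J<\infty$. Let $\Phi$ be the extension of $\sqrt g$, so that $\mathcal E(\Phi)=J$. Inserting $\Phi$ in (12) proves the first inequality.

For the second, let $v$ be the extension of $g$. Jensen's inequality gives $\Phi^2\le v$. By the product rule,

$$\Sigma:=2\int_\Omega v|\nabla w|^2+\int vw^2\,dm=2\mathcal E(w,vw)-\mathcal E(v,w^2)=2\int_QKgw-\int_Q\nu w^2.$$

Since $\int_Q\nu w^2\ge(\int_Q\nu w)^2=A^2$, (9) yields $\Sigma\le\Theta A^2$. On the other hand, the Cauchy–Schwarz inequality gives

$$A=\mathcal E(w,\Phi^2)=2\int_\Omega\Phi\,\nabla\Phi\cdot\nabla w+\int w\Phi^2\,dm\le\sqrt{2J\,\Sigma}.$$

Hence $\Theta\ge1/(2J)$.

For the converse, suppose that a profile $K_0$ satisfies $K_0\le\Lambda$ as quadratic forms, and let $K=TK_0$ with $T>0$. In the norm of $L^2(K\,dr)$, we have $\|\beta\|\le\sqrt{T\mathcal E(\varphi)}+\|\varphi-\beta\|$. By Cauchy–Schwarz, $\|\beta\|^2$ is at most $T+1/\kappa_d$ times the form (4). Also, $\int_\Omega\varphi^2\le\mathcal E(\varphi)/\lambda_0$. Therefore,

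$$\frac1\lambda\le T+\frac1{\kappa_d}+\frac1{\lambda_0},\qquad A=T\int_QK_0g. \tag{13}$$

It remains to make $\int_QK_0g$ approach $J$. Let $P_n=n(n+\Lambda)^{-1}$. Since $\Lambda g\ge0$, we have $P_n\sqrt g\le\sqrt{P_ng}\le\sqrt g$. Thus

$$K_n=n\Big(1-\frac{P_n\sqrt g}{\sqrt g}\Big)$$

takes values in $[0,n]$. The Schur test with weight $\sqrt g$ gives $\langle\psi,P_n\psi\rangle\le\int_Q\psi^2(P_n\sqrt g)/\sqrt g$, so $K_n\le n(1-P_n)\le\Lambda$. By the spectral theorem, $\int_QK_ng=\langle\sqrt g,n(1-P_n)\sqrt g\rangle$ increases to $J$. We take $K_0=K_n$ with $n$ large. ∎

**Corollary 1.** *We have $\sup_K\lambda A=J$. Moreover, $J\le\mathcal E(\varphi)$ whenever $\varphi(1,\cdot)^2\ge g$.*

*Proof:* The first claim follows from Proposition 1 by letting $A\to\infty$ and $J'\to J$. For the second, (12) gives $\lambda A\le\mathcal E(\varphi)$ for every $K$. ∎

*Remark 1.* For reflective walls and $\mu=0$, the choice $\varphi=1$ in (12) gives $\lambda\le\kappa_d\kappa_r/(\kappa_r+\bar\kappa_a)$, where $\bar\kappa_a$ is the mean of $\kappa_a$. This extends the reaction-limited bound of [1, Prop. 2] to non-uniform receptors.

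*Remark 2.* Let $K$ be constant, and consider the wall conditions of [1] together with uniform degradation. The lowest eigenvalue of $B$ is then $b+\kappa_e$ with $0\le b\le2\pi^2/R^2$. We have $\int_Qp_t\le\min(e^{-\kappa_et},R\|p_t\|_2)$ and $\|p_{R^2}\|_2\le Ce^{-\kappa_eR^2}/R$. It follows that $\int_Qp_t\le Ce^{-(b+\kappa_e)t}$ for all $t$, and hence $A\le CK\hat q(b+\kappa_e)$. By (12), $\lambda K\le\Lambda(b+\kappa_e)$. Since $\hat q(s)\Lambda(s)\le1$, uniform receptors give $\lambda A\le C$ for every $R$.

## IV. Limits on the CIR Decay Rate

By (11), an upper bound on $J$ is a lower bound on the decay time at a given area, and also on the distortion.

### A. Reflective Boundaries

**Proposition 2.** *For reflective side walls, $d\mu=\kappa_e\,dr$, and any $\kappa_e,\kappa_r\ge0$ that are not both zero,*

$$J\le\tfrac14\ln\ln R+C. \tag{14}$$

*Proof:* See Appendices A–C. ∎

### B. Non-Reflective Boundaries and General Uptake

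**Proposition 3.** *For every uptake profile and wall condition of Section II-B, and every $\kappa_r\ge0$,*

$$J\le\tfrac14\ln R+\tfrac14\ln\ln R+C. \tag{15}$$

*Proof:* See Appendices A, B, and D. ∎

*Remark 3.* The coefficient of $\ln R$ has a geometric interpretation. The cleft contains $R^2$ unit cells, while its rim meets only about $4R$ of them. One might therefore expect finely branched glial processes to achieve $\frac14\ln R^2$. Proposition 3 rules this out, because the outer branches of an absorber screen the inner ones. The same effect limits the dimension of planar harmonic measure to one [11].

## V. Receptor Profiles Attaining the Limits

Let $\kappa_r=0$, so that $f=B^{-1}\delta_{r_0}$. We consider two scenarios.

- **Enzymatic:** the walls are reflective, $d\mu=R^{-2}dr$, and $s_1=1$.
- **Glial:** all four walls are perfectly absorbing, $\mu=0$, and $s_1=1/R$.

In both, we set $s_2=(\ln R)/(2\pi)$ and define

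$$p=\frac14\ln\frac{s_2}{s_1},\qquad W=\frac{|\nabla f|^2}{4f^2}\,\mathbb 1_{\{s_1<f<s_2\}},\qquad K_0=\frac{W}{1+W/3}. \tag{16}$$

The function $W$ is a truncation of the Hardy weight of [7], and the denominator in $K_0$ accounts for the finite cleft width. In the glial scenario, the profile rises towards the release site and towards the rim. Near the middle of a wall, it grows like the inverse square of the distance to the wall, down to a distance comparable to the cleft width.

**Proposition 4.** *There is an absolute constant $R_0$ such that the following holds in both scenarios. For $R\ge R_0$, every $\kappa_d>0$, and all sufficiently large $T$, the profile $K=TK_0$ satisfies*

$$\lambda A\ge p-C,\qquad\Theta\le C/p.$$

*Proof:* Write $d\mu=V\,dr$, where $V\in\{0,R^{-2}\}$.

First, we show that $K_0\le\Lambda$. Let $X=\nabla f/(2f)$, so that $\operatorname{div}X=V/2-2|X|^2$ away from $r_0$. For smooth $\varphi$ that vanish near $r_0$ and near the absorbing walls,

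$$0\le\int_Q|\nabla\varphi-\varphi X|^2=\int_Q|\nabla\varphi|^2+\int_Q\big(V/2-|X|^2\big)\varphi^2.$$

Such functions are dense in the form domain, so $W\le B$. By (7),

$$\Lambda^{-1}=\frac{\coth\sqrt B}{\sqrt B}=B^{-1}+2\sum_{n\ge1}(B+n^2\pi^2)^{-1}. \tag{17}$$

The last term has norm at most $1/3$ on both $L^2$ and $L^\infty$. For $\psi=K_0^{1/2}\theta$ with $\theta\in L^2(Q)$, we obtain

$$\langle\psi,\Lambda^{-1}\psi\rangle\le\int_{\{W>0\}}\psi^2\Big(\frac1W+\frac13\Big)\le\|\theta\|_2^2.$$

Thus $\|K_0^{1/2}\Lambda^{-1/2}\|\le1$, which means $K_0\le\Lambda$.

Next, we bound $A_0=\int_QK_0g$ from below. The function $f$ depends only on $r/R$. Reflection across the walls shows that, with $\rho=|r-r_0|$,

$$\Big|f-\frac1{2\pi}\ln\frac R\rho\Big|\le C,\qquad|\nabla f|\le\frac C\rho.$$

Hence $W\le Ce^{4\pi s}/(Rs)^2$ on the level set $\{f=s\}$. The flux through this set is $j(s)=1-V\int_{\{f>s\}}f$. It lies in $[1-Ce^{-s},1]$ because $V\int_Qfe^f\le C$. For bounded measurable $\theta$, the coarea formula gives

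$$\int_QWf\,\theta(f)=\int_{s_1}^{s_2}\frac{j(s)\theta(s)}{4s}\,ds. \tag{18}$$

Consequently,

$$\int_QWf\ge p-C,\qquad\int_QW^2f\le C\int_{s_1}^{s_2}\frac{e^{4\pi s}}{R^2s^3}\,ds\le C.$$

By (8), $g\le f$ and $\int_Q(f-g)\le\mathbb E\tau=1/6$. Since $W-W^2/3\le K_0\le3$, it follows that $A_0\ge p-C$. For large $T$, (13) now gives $\lambda A\ge p-C$.

Finally, we bound the distortion. Define a concave function $\Psi$ by

$$\Psi(0)=0,\qquad\Psi'(s)=\frac14\Big(\frac1{\max(s,s_1)}-\frac1{s_2}\Big)_+.$$

Then $\Psi(f)$ is constant near $r_0$ and satisfies the wall conditions, and

$$B\Psi(f)=W+V\big(\Psi(f)-f\Psi'(f)\big)\ge W.$$

Using (17) and $K_0\le\min(W,3)$, we get

$$\Lambda^{-1}K_0\le\Psi(f)+1\le\frac54+\frac14\ln\frac f{s_1}\qquad\text{on }\{f>s_1\}.$$

By (18), $\int_QK_0g\,\Lambda^{-1}K_0\le p^2/2+5p/4$. In the expression for $\int th\,dt$ in (9), the middle term is proportional to $T^2$, while the other two are proportional to $T$. Therefore, if $R_0$ is large enough,

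$$\lim_{T\to\infty}\Theta\le\frac{p^2+5p/2}{(p-C)^2}-1\le\frac Cp.\qquad\blacksquare$$

**Corollary 2.** *For $R\ge R_0$ and every $\kappa_d>0$, the optimal values over receptor profiles and clearance parameters are as follows. All implied constants are absolute.*

| Clearance mechanism | $\sup\lambda A$ | $\inf\Theta$ |
|---|---|---|
| Reflective walls, uniform degradation, reuptake | $\frac14\ln\ln R+O(1)$ | $\asymp1/\ln\ln R$ |
| Four perfectly absorbing walls only | $\frac14\ln(R\ln R)+O(1)$ | $\asymp1/\ln R$ |
| All mechanisms of Section II | $\frac14\ln(R\ln R)+O(1)$ | $\asymp1/\ln R$ |

*Moreover, the glial design of Proposition 4 satisfies*

$$\max_th(t)\ge1-\frac C{\sqrt{\ln R}},\qquad\frac1A\int_A^\infty h\,dt\le\frac C{\sqrt{\ln R}}.$$

*Proof:* The table combines Propositions 1–4. For the last claim, let $\theta A=\int_A^\infty h=\int_0^A(1-h)$. Since $0\le h\le1$, the integral in (6) is at least $(\theta A)^2/2$ on each side of $t=A$. Hence $\theta\le\sqrt{\Theta/2}$, and $\max h\ge1-\theta$. ∎

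The glial design thus keeps almost the full peak and leaves a vanishing fraction of the signal in the tail. Its decay rate exceeds that of every synapse in the first row with the same $R$ and $A$ by a factor of at least $(1-o(1))\ln R/\ln\ln R$.

## VI. Conclusion

We have determined the best selectivity of the linear cuboid synapse up to an additive constant, under assumptions A1)–A3). With a suitable receptor profile, glial uptake is more selective than uniform degradation by an unbounded factor, which gives a precise form to the suggestion in [1]. Among uptake profiles that are constant across the cleft, a plain absorbing rim is already optimal up to that constant.

Several limitations remain. First, the gains are logarithmic and the constants were not optimized, so we claim no numerical gain for the default parameters of [1], where $R=7.5$ and glial uptake is weak. Second, the designs use strong binding, and their pulses are long compared with the clearance time without receptors. Third, receptor saturation, reflecting obstacles, and uptake that varies across the cleft are not covered.

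## Appendix

We construct a test function for Corollary 1. Until the last paragraph, we assume that no wall is perfectly absorbing.

### A. Smoothing of the Uptake Distribution

Let $d\mu'=d\mu+\alpha_1^2dr$ and $d\omega=f\,d\mu'$, with $f$ as in (8). Testing the equation for $f$ with the constant $1$ shows that $\omega$ is a probability measure on $Q$.

We extend all functions and measures by even reflection to the torus $\mathbb T=\mathbb R^2/(2R\mathbb Z)^2$. There, $-\Delta f=\sigma-\omega$, where $\sigma$ consists of unit masses at the four images of $r_0$. We call these points the *poles*. The zero-mean Green's function $G$ of $\mathbb T$ satisfies

$$-C\le G(r)\le C+\frac1{2\pi}\ln\frac R{\operatorname{dist}(r,0)},\qquad\|\nabla G\|_1\le CR. \tag{19}$$

With $\bar f$ denoting the mean of $f$, we have $f=\bar f+G*(\sigma-\omega)\le\bar f+G*\sigma+C$. The semigroup in (8) is dominated by the heat semigroup of $\mathbb T$, so

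$$e^{-t(B+\alpha_1^2)}f\le\bar f+C\ln R+C\ln_+(1/t).$$

Since $\tau$ dominates an exponential variable of rate $9\pi^2/4$, we have $\mathbb E\ln_+(1/\tau)\le C$. Thus, for some $M=\bar f+C\ln R$,

$$g\le q_\infty f_M,\qquad f_M:=\min(f,M). \tag{20}$$

For $0<d\le1$ and $r\in\mathbb R^2$, put $z=d^2/(d^2+|r|^2)$ and

$$\chi_d=\frac{2z^3}{\pi d^2},\qquad k_d=\frac{-\ln(1-z)-z}{4\pi}\ge\frac{z^2}{8\pi}.$$

Then $\chi_d$ is a probability density with second moment $d^2$. Direct computation gives $|\nabla k_d|=z^2/(2\pi|r|)$ and $\partial_dk_d=z^2/(2\pi d)$, as well as

$$\begin{gathered}\Delta k_d=\chi_d-\delta_0,\qquad|\nabla\chi_d|\le\frac{3\chi_d}d,\qquad|\nabla k_d|\le\frac{4k_d}{|r|},\\
0\le\partial_dk_d\le\frac{4k_d}d,\qquad\int_{\mathbb R^2}\partial_dk_d=\frac d2,\qquad k_d\ge\frac{d^2\chi_d}{16}.\end{gathered} \tag{21}$$

Regarding $f$, $\omega$, and $\sigma$ as periodic, define

$$F_d=f+k_d*\omega=\chi_d*f+k_d*\sigma,\qquad\omega_d=\chi_d*\omega.$$

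Then $\Delta F_d=\omega_d-\sigma$. The function $F_d$ is positive, smooth away from the poles, and tends to infinity at the poles. Furthermore, $F_d\ge f$, and $F_d\to f$ in $L^1$ as $d\to0$.

We need two further properties. By (19), $F_d\ge\chi_d*f\ge\bar f-C\ln(R/d)$, so

$$\frac M{\max(F_d,1)}\le C\ln\frac Rd. \tag{22}$$

On $\{F_d<1\}$ we have $k_d*\sigma<1$, so the distance to every pole is at least $d/C$. Hence (21) implies

$$|\nabla F_d|\le CF_d/d\qquad\text{on }\{F_d<1\}. \tag{23}$$

### B. Construction of the Test Function

We let the smoothing scale equal the distance $d=1-x$ to the postsynaptic membrane, and set

$$a_d=\min(F_d,M)^{-1/2},\qquad\Phi_d=f_Ma_d,\qquad\varphi(x,r)=\sqrt{q_\infty}\,\xi(x)\,\Phi_{1-x}(r).$$

As $d\to0$, $\Phi_d\to\sqrt{f_M}$ in $L^2$. By (20), $\varphi(1,\cdot)^2\ge g$. Since $\xi$ is the lowest eigenfunction in $x$, integration by parts gives

$$\mathcal E(\varphi)=\int_0^1q_\infty\xi(x)^2e(1-x)\,dx,\qquad e(d)=\int_Q(\partial_d\Phi_d)^2+\mathcal E_{\mu'}(\Phi_d). \tag{24}$$

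By (21), $0\le\partial_dF_d\le4F_d/d$. As $f_M\le F_d$, the first term of $e(d)$ satisfies

$$\int_Q(\partial_d\Phi_d)^2\le\int_Q\frac{(\partial_dF_d)^2}{4F_d}\le\frac1d\int_Q\partial_dF_d=\frac12.$$

For the second term, $a_d$ is Lipschitz, and the product rule gives

$$\mathcal E_{\mu'}(f_Ma_d)=\int_Qf_M^2|\nabla a_d|^2+\mathcal E_{\mu'}(f_M,f_Ma_d^2).$$

The truncated Green's function $f_M\in H^1(Q)$ is a supersolution of $B+\alpha_1^2$, being the minimum of two supersolutions. Since $0\le f_Ma_d^2\le1$, the last term is at most $\mathcal E_{\mu'}(f_M,1)\le\int_Qf\,d\mu'=1$. Integration by parts on $\mathbb T$ also gives

$$\int_Qf_M^2|\nabla a_d|^2\le\frac14\int_{Q\cap\{F_d<M\}}\frac{|\nabla F_d|^2}{F_d}=\frac14\int_Q\omega_d\ln_+\frac M{F_d}.$$

Combining these estimates with (22), we obtain

$$e(d)\le\frac14\ln\ln R+\frac14I_d+C\Big(1+\ln\frac1d\Big),\qquad I_d:=\int_Q\omega_d\ln_+\frac1{F_d}. \tag{25}$$

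The weight $q_\infty\xi^2$ in (24) has integral $\cos\alpha_1\le1$. It is at most $2$ because $\int_0^1\xi^2\ge1/2$. Since $\ln(1/d)$ is integrable on $(0,1)$, Corollary 1 reduces Proposition 2 to the bound $I_d\le C$, and Proposition 3 to the bound $I_d\le\ln(R/d)+C$.

### C. Uniform Degradation

Here $d\mu'=\kappa\,dr$ with $\kappa=\kappa_e+\alpha_1^2>0$. Let $L=\max(\kappa^{-1/2},d)$. We have $F_d\ge\chi_d*f=\omega_d/\kappa$ and $F_d\ge k_d*\omega\ge d^2\omega_d/16$. Hence $F_d\ge L^2\omega_d/16$.

The measure $\omega$ is the law of reflected Brownian motion from $r_0$ at an independent exponential time of rate $\kappa$. Folding the plane onto $Q$ does not increase distances, so

$$\int_Q|r-r_0|\,\omega_d\le2\kappa^{-1/2}+d\le3L.$$

For $t>0$ and $y\ge0$, we have $t\ln_+(1/t)\le ty+e^{-y/2}$. This is immediate for $t\ge e^{-y}$, and otherwise it follows from $t\ln(1/t)\le\sqrt t$. Taking $t=L^2\omega_d$ and $y=|r-r_0|/L$ yields

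$$I_d\le\ln16+3+L^{-2}\int_{\mathbb R^2}e^{-|r|/(2L)}dr\le C.$$

Proposition 2 follows.

### D. General Uptake

Write $F=F_d$, $\eta=(1-F)_+$, and $\ell=\ln\big(R\sqrt{\varepsilon^2+|\nabla F|^2}\big)$ for $\varepsilon>0$. The vector field $\eta\ell\nabla F$ is Lipschitz and vanishes near the poles. Its divergence integrates to zero, which gives

$$\int_{\mathbb T}\eta\,\ell\,\omega_d=\int_{\{F<1\}}|\nabla F|^2\ell-\int_{\mathbb T}\eta\,\frac{\nabla^2F(\nabla F,\nabla F)}{\varepsilon^2+|\nabla F|^2}. \tag{26}$$

We have $t^2\ln(Rt)\ge-t/(eR)$ for $t>0$, and (19) gives $\|\nabla F\|_1\le CR$. So the first integral on the right is at least $-C$.

For the second integral, let $\gamma=-\operatorname{div}(\nabla F/|\nabla F|)$ be the curvature of the level curves, viewed as boundaries of superlevel sets. Where $\nabla F\ne0$,

$$\frac{\nabla^2F(\nabla F,\nabla F)}{|\nabla F|^2}=\Delta F+\gamma|\nabla F|.$$

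By dominated convergence and the coarea formula, the second integral converges as $\varepsilon\to0$ to

$$\int_{\{\nabla F\ne0\}}\eta\,\omega_d+\int_0^1(1-s)\Big(\int_{\{F=s\}}\gamma\Big)ds. \tag{27}$$

By Sard's theorem, almost every $s$ is a regular value. For such $s$, the Gauss–Bonnet theorem identifies the inner integral with $2\pi$ times the Euler characteristic of $\{F\ge s\}$.

Since $\Delta F>0$ away from the poles, $F$ has no local maximum there. Every component of $\{F\ge s\}$ therefore contains a pole, and there are at most four components. Each is a compact connected surface with boundary, or the whole torus, and has Euler characteristic at most $1$. Hence (27) is at most $4+4\pi$, whatever the uptake profile.

We now bound $\ell$ on the left of (26) by means of (23) and let $\varepsilon\to0$, noting that $\min F>0$. By reflection symmetry,

$$\int_Q\eta\,\omega_d\ln\frac{CRF}d\ge-C.$$

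As $\int_Q\eta\,\omega_d\le1$, this gives $\int_Q\eta\,\omega_d\ln(1/F)\le\ln(R/d)+C$. On $\{F<1\}$, the remaining part of the integrand of $I_d$ is $\omega_dF\ln(1/F)\le\omega_d/e$. Thus $I_d\le\ln(R/d)+C$, and (15) follows.

Finally, suppose that some walls are perfectly absorbing. Replace them by walls with uptake coefficient $n$, which can only increase $g$. The construction above gives functions $\varphi_n\ge0$ with $\varphi_n(1,\cdot)\ge\sqrt g$, whose energies are bounded by the right side of (15) uniformly in $n$. A subsequence converges weakly in $H^1(\Omega)$. By compactness of the trace map, the limit $\varphi$ vanishes on the absorbing walls and satisfies $\varphi(1,\cdot)\ge\sqrt g$. By lower semicontinuity, $\mathcal E(\varphi)$ obeys the same bound. Corollary 1 then gives Proposition 3 in this case as well. ∎
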